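# A SHORT PROOF OF LOCAL LINEAR CONVERGENCE FOR THE GUGLIELMI–OVERTON ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration of Guglielmi and Overton approximates the ε-pseudospectral abscissa of a matrix using rightmost eigenvalues of rank-one perturbations. Their main theorem gives local linear convergence to a boundary fixed point when an explicit factor $r$ is less than one, with $r=\mathcal O(\varepsilon)$ near a simple eigenvalue. We derive this theorem from two elementary lemmas on angles between unit vectors, without differentiating eigenvectors or using the group inverse. The argument needs only $r<2$ and yields every contraction factor strictly between $r/2$ and one. We assume that the rightmost eigenvalue at the fixed point is unique, or else that the iteration follows that eigenvalue. The original proof uses this assumption tacitly, and we show that it cannot be dropped. Under the analogous assumption, the same lemmas establish the rate $r<1$ that was stated without proof for the pseudospectral radius.

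**Key words.** pseudospectrum, pseudospectral abscissa, pseudospectral radius, rank-one perturbation, linear convergence

**AMS subject classifications.** 15A18, 65F15, 65K05

## 1. Introduction

The system $\dot x=Ax$ stays asymptotically stable under all complex perturbations of $A$ with norm at most ε exactly when the ε-pseudospectrum

$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\ \sigma_n(A-zI)\le\varepsilon\}$$

lies in the open left half-plane [TE05]. Throughout, $A\in\mathbb C^{n\times n}$ with $n\ge2$, $\varepsilon>0$, singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$, and $\|\cdot\|$ is the 2-norm. The largest real part and the largest modulus attained on $\Lambda_\varepsilon(A)$ are called the *pseudospectral abscissa* and the *pseudospectral radius*.

To approximate the abscissa of a large matrix, Guglielmi and Overton [GO11] repeatedly form $A+\varepsilon yx^*$, where $x$ and $y$ are unit right and left eigenvectors, with $y^*x>0$, for a rightmost eigenvalue of the preceding matrix. Their main result [GO11, Theorem 5.6] concerns a fixed point $(x,y)$ whose eigenvalue λ satisfies $\sigma_n(A-\lambda I)=\varepsilon$. It asserts local linear convergence with rate

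$$r=\frac{4\varrho^2\varepsilon}{\sigma_{n-1}(A-\lambda I)},\qquad \varrho=\frac1{|y^*x|},\tag{1.1}$$

provided $r<1$. Its companion [GO11, Theorem 5.7] says that $r=\mathcal O(\varepsilon)$ near a simple rightmost eigenvalue of $A$.

The original proof starts from the eigenvector derivatives of Meyer and Stewart [MS88] and differentiates the normalized eigenprojection. It then linearizes the iteration in terms of a group inverse, and finally verifies and estimates a formula for that inverse [GO11, Theorems 5.2, 5.3, and 5.5]. The analyses of structured variants by Buttà, Guglielmi, and Noschese [BGN12, section 4] and by Liu, Martínez, and Cortés [LMC21, Theorem IV.6] take the same route, and we know of no earlier proof that avoids it. Other work modifies the algorithm: Kressner and Vandereycken [KV14] add subspace acceleration, and Ahmed and Mengi [AM25] propose different fixed-point iterations.

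Our proof rests on the identity

$$(y^*x)\,yx^*=(yy^*)(xx^*).\tag{1.2}$$

When $y^*x>0$, it shows that the update $yx^*$ is a normalized product of two orthogonal projectors. Its error is therefore controlled by the angles through which the two eigenvectors move, and their phases need not be tracked. The angles can be bounded directly from the eigenvalue equation. Each of these two steps costs a factor ϱ, and there are two angles, so the resulting rate is $r/2$. Beyond elementary linear algebra, we use only the continuity of eigenvalues and singular values.

The angle bound is a residual estimate of the classical $\sin\theta$ type [DK70, Wed72], and we claim no novelty for it. Such estimates have also been used to prove convergence of the self-consistent field iteration for Hermitian problems [CZBL18]. What we add is the use of (1.2) to make this approach work for the present non-Hermitian iteration.

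Section 2 contains the two lemmas, and section 3 recalls the iteration. The convergence theorems are proved in section 4, and section 5 treats the radius. Section 6 gives two examples, one on ties for the rightmost eigenvalue and one on the sharpness of the factor $r/2$.

## 2. Definitions and two lemmas

For unit vectors $u$ and $v$, the sine of the angle between the lines they span is

$$s(u,v)=\sqrt{1-|u^*v|^2}=\min_{t\in\mathbb C}\|u-tv\|=\|uu^*-vv^*\|.\tag{2.1}$$

The last equality holds because $uu^*-vv^*$ is Hermitian with rank at most two, trace zero, and squared Frobenius norm $2-2|u^*v|^2$. If $w$ is a third unit vector, then

$$\big|\,|w^*u|-|w^*v|\,\big|\le s(u,v),\tag{2.2}$$

since $|w^*u|=\|uu^*w\|$. Also, by Bessel's inequality,

$$s(w,u)\ge|v^*u|\quad\text{if } w\perp v.\tag{2.3}$$

The first lemma bounds the movement of an eigenvector.

**LEMMA 2.1.** *Let $C,E\in\mathbb C^{n\times n}$ and $\sigma=\sigma_{n-1}(C)$. Suppose that $x,y,u$ are unit vectors with $Cx=0$, $y^*C=0$, and $(C+E)u=\zeta u$. Then*

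(a) $|y^*u|\,|\zeta|\le\|E\|$;

(b) $\sigma\,s(x,u)\le|\zeta|+\|E\|$;

(c) $\sigma\,|y^*u|\,s(x,u)\le\|E\|$.

*Proof.* Multiplying $Cu=\zeta u-Eu$ by $y^*$ gives (a). The vector $x$ is a right singular vector for $\sigma_n(C)=0$, and the component of $u$ orthogonal to $x$ has length $s(x,u)$. Hence $\|Cu\|\ge\sigma s(x,u)$, which gives (b). Finally, write $Cu=\|Cu\|\,w$ with a unit vector $w\perp y$. By (2.1) and (2.3),

$$\|E\|\ge\|Cu-\zeta u\|\ge\|Cu\|\,s(w,u)\ge\sigma\,s(x,u)\,|y^*u|.\qquad∎$$

Following [GO11], we call a pair $(x,y)$ of unit vectors *RP-compatible* when $y^*x>0$. The second lemma passes from angles to rank-one matrices.

**LEMMA 2.2.** *Let $(x,y)$ and $(u,v)$ be RP-compatible, with $c=y^*x$ and $d=v^*u$. Then*

$$\sqrt{cd}\;\|vu^*-yx^*\|\le s(x,u)+s(y,v).$$

*Proof.* By (1.2),

$$d\,vu^*-c\,yx^*=vv^*(uu^*-xx^*)+(vv^*-yy^*)xx^*.$$

Both terms on the right have rank at most one, so their Frobenius norms equal their 2-norms. By (2.1), these are at most $s(x,u)$ and $s(y,v)$. On the left, $vu^*$ and $yx^*$ have Frobenius norm one, so expanding the squares gives

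$$\|d\,vu^*-c\,yx^*\|_F^2=(d-c)^2+cd\,\|vu^*-yx^*\|_F^2\ge cd\,\|vu^*-yx^*\|^2.\tag{2.4}$$

The claim follows. ∎

The equality in (2.4) is the standard inner product identity behind the Dunkl–Williams inequality [DW64].

## 3. The iteration and its fixed points

The definitions in this section come from [GO11]. Since the analysis is local, we allow any RP-compatible starting pair $(x_0,y_0)$ and any rule for breaking ties.

**ALGORITHM PSA0.** For $k=1,2,\dots$, form $B_k=A+\varepsilon y_{k-1}x_{k-1}^*$, select a rightmost eigenvalue $z_k$ of $B_k$, and take for $(x_k,y_k)$ an RP-compatible pair of right and left eigenvectors belonging to $z_k$.

The algorithm *breaks down* if $z_k$ is not simple.

**DEFINITION 3.1.** *An RP-compatible pair $(x,y)$ is a* fixed point *with eigenvalue λ if $x$ and $y$ are right and left eigenvectors of $B=A+\varepsilon yx^*$ for a rightmost eigenvalue λ. It is a* boundary *fixed point if also $\sigma_n(A-\lambda I)=\varepsilon$.*

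We need the link with singular vectors observed in [GO11, Theorem 4.2], in the following form.

**LEMMA 3.2.** *At a fixed point, ε is a singular value of $A-\lambda I$. At a boundary fixed point, $\sigma_{n-1}(B-\lambda I)=\sigma_{n-1}(A-\lambda I)>0$, and λ is a simple eigenvalue of $B$.*

*Proof.* Take unitary matrices $U$ and $V$ with first columns $y$ and $x$. For some matrix $M$ of order $n-1$,

$$U^*(B-\lambda I)V=\operatorname{diag}(0,M),\qquad U^*(A-\lambda I)V=\operatorname{diag}(-\varepsilon,M).\tag{3.1}$$

This proves the claims about singular values. In the boundary case $M$ is nonsingular, so $B-\lambda I$ has null space $\mathbb Cx$ and range $y^\perp$. Since $x\notin y^\perp$, the eigenvalue λ is simple. ∎

## 4. Local error analysis

Fix a boundary fixed point $(x,y)$ with eigenvalue λ, and put

$$c=|y^*x|=1/\varrho,\qquad\sigma=\sigma_{n-1}(A-\lambda I),\qquad E_j=B_j-B,\qquad\delta_j=\|E_j\|.$$

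*Assumption 4.1.* Either λ is the only rightmost eigenvalue of $B$ or, at each step $j$ under consideration, $z_j$ is an eigenvalue of $B_j$ nearest to λ.

This assumption is not written in [GO11, Theorem 5.6]. It is used, however, in the proof of [GO11, Theorem 5.3], which identifies $z_j$ with the continuation of λ along $B+tE_j$. Example 6.1 shows that local convergence can fail without it.

**THEOREM 4.1.** *Let $(x,y)$ be a boundary fixed point with eigenvalue λ, let $r$ be given by (1.1), and suppose that $r/2<\theta<1$. There is a $\delta>0$ such that, if $\delta_k\le\delta$ and Assumption 4.1 holds for $j\ge k$, then Algorithm PSA0 does not break down from step $k$ onward, and*

$$\delta_{j+1}\le\theta\,\delta_j,\qquad|z_j-\lambda|\le2\varrho\,\delta_j\qquad(j\ge k).\tag{4.1}$$

*In particular, if $r<1$, the choice $\theta=r$ shows that $z_j\to\lambda$ linearly with rate $r$.*

*Proof.* Since $r/2=2\varepsilon/(\sigma c^2)<\theta$, we can choose $\eta\in(0,c/4]$ such that $\gamma=c-2\eta$ satisfies $2\varepsilon/(\sigma\gamma^2)\le\theta$. Because λ is simple, a matrix close to $B$ has exactly one eigenvalue close to λ, counting multiplicity. For $B_j$, this eigenvalue is $z_j$ by Assumption 4.1. So there is a $\delta>0$ such that $\delta_j\le\delta$ implies that $z_j$ is simple and

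$$|z_j-\lambda|+\delta_j\le\sigma\eta.\tag{4.2}$$

Suppose $\delta_j\le\delta$. Apply Lemma 2.1 to $C=B-\lambda I$ and $E=E_j$ with $u=x_j$, and also to their conjugate transposes with $u=y_j$. By Lemma 3.2, $\sigma_{n-1}(C)=\sigma$. Part (b) and (4.2) show that $s(x,x_j)$ and $s(y,y_j)$ are at most η. By (2.2), the numbers $|y^*x_j|$, $|y_j^*x|$, and $|y_j^*x_j|$ are then at least γ. Now Lemma 2.2 and part (c) give

$$\delta_{j+1}=\varepsilon\|y_jx_j^*-yx^*\|\le\frac\varepsilon\gamma\big(s(x,x_j)+s(y,y_j)\big)\le\frac{2\varepsilon}{\sigma\gamma^2}\,\delta_j\le\theta\,\delta_j,\tag{4.3}$$

and part (a) gives $|z_j-\lambda|\le\delta_j/\gamma\le2\varrho\delta_j$. Since $\delta_{j+1}\le\delta$, induction completes the proof. ∎

The next theorem contains [GO11, Theorem 5.7], where $\lambda_0$ is rightmost and $\lambda(\varepsilon)$ locally maximizes the real part over $\Lambda_\varepsilon(A)$. As in that paper, the proof consists of taking limits in (1.1).

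**THEOREM 4.2.** *Let $\lambda_0$ be a simple eigenvalue of $A$ with RP-compatible eigenvectors $(\hat x,\hat y)$. For small $\varepsilon>0$, suppose that $(x(\varepsilon),y(\varepsilon))$ is a fixed point whose eigenvalue $\lambda(\varepsilon)$ lies in the component of $\Lambda_\varepsilon(A)$ containing $\lambda_0$. Then it is a boundary fixed point for all sufficiently small ε, and its factor (1.1) satisfies*

$$\lim_{\varepsilon\to0}\frac{r(\varepsilon)}\varepsilon=\frac4{(\hat y^*\hat x)^2\,\sigma_{n-1}(A-\lambda_0I)}<\infty.$$

*Thus, under Assumption 4.1, the local rate of convergence is $\mathcal O(\varepsilon)$.*

*Proof.* On any sufficiently small circle about $\lambda_0$, the function $\sigma_n(A-zI)$ has a positive minimum, so $\Lambda_\varepsilon(A)$ misses that circle for small ε. Hence $\lambda(\varepsilon)\to\lambda_0$, and

$$\sigma_{n-1}(A-\lambda(\varepsilon)I)\to\sigma_{n-1}(A-\lambda_0I)>0.$$

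Once the left side exceeds ε, the singular value ε given by Lemma 3.2 must be the smallest. Next, apply Lemma 2.1(b) to $C=A-\lambda_0I$ and $E=\varepsilon y(\varepsilon)x(\varepsilon)^*$, and to their conjugate transposes. It gives $s(\hat x,x(\varepsilon))\to0$ and $s(\hat y,y(\varepsilon))\to0$. By (2.2), $y(\varepsilon)^*x(\varepsilon)\to\hat y^*\hat x$, and the limit follows. ∎

This completes the proof of the main result. The remaining sections are supplements to it.

## 5. The pseudospectral radius

Algorithm PSR0 of [GO11, section 7] differs from PSA0 in two ways: $z_k$ is an eigenvalue of largest modulus, and the unit eigenvectors are scaled so that $y_k^*x_k$ is a positive multiple of $\bar z_k\ne0$. We modify Definition 3.1 and Assumption 4.1 accordingly. Lemma 3.2 still holds, since its proof needs only $y^*x\neq0$.

The rate $r$ is stated in [GO11] by analogy with the abscissa. The varying argument of $z_k$ contributes an additional error term, which we bound by the other half of $r$.

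**THEOREM 5.1.** *Let $(x,y)$ be a boundary fixed point of Algorithm PSR0 with eigenvalue λ, and suppose that $r<\theta<1$. If $\delta_k$ is sufficiently small and the modified Assumption 4.1 holds for $j\ge k$, then the algorithm does not break down from step $k$ onward, and (4.1) holds.*

*Proof.* Choose η, γ, and δ as in the proof of Theorem 4.1, now requiring $4\varepsilon/(\sigma\gamma^2)\le\theta$. Suppose $\delta_j\le\delta$.

The matrix $B$ has an eigenvalue $\mu\ne\lambda$, and a unit right eigenvector $w$ for μ is orthogonal to $y$. By (2.3) and Lemma 2.1(b) with $E=0$,

$$\sigma c\le\sigma s(x,w)\le|\mu-\lambda|\le2|\lambda|.$$

Together with (4.2), this shows that $|\lambda|$ and $|z_j|$ are at least $\sigma\gamma/2$.

Put $\omega=\bar\lambda/|\lambda|$ and $\omega_j=\bar z_j/|z_j|$. The pairs $(x,\omega y)$ and $(x_j,\omega_jy_j)$ are RP-compatible, so the argument for Theorem 4.1 gives

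$$\|\omega_jy_jx_j^*-\omega yx^*\|\le\frac{2\delta_j}{\sigma\gamma^2},\qquad|z_j-\lambda|\le\frac{\delta_j}\gamma.$$

The scalar case of (2.4) gives

$$|\omega_j-\omega|\le\frac{|z_j-\lambda|}{\sqrt{|z_j\lambda|}}\le\frac{2\delta_j}{\sigma\gamma^2}.$$

By the triangle inequality, $\delta_{j+1}\le4\varepsilon\delta_j/(\sigma\gamma^2)\le\theta\delta_j$, and induction applies. ∎

## 6. Examples

Both examples concern Algorithm PSA0.

*Example 6.1 (Assumption 4.1 cannot be dropped).* Let $\varepsilon=1$, $a=1+5\mathbf i$, and $A=\operatorname{diag}(0,a)$. Then $(e_1,e_1)$ is a boundary fixed point with $\lambda=1$ and $r=4/5$, but both eigenvalues of $B=\operatorname{diag}(1,a)$ are rightmost.

Start from $x_0=y_0=(\cos t,\sin t)^T$, so that $\delta_1\to0$ as $t\to0$. The eigenvalues of $B_1$ are

$$1+\tfrac52\mathbf i\pm\sqrt{-\tfrac{25}4+a\sin^2t}.$$

For small $t\ne0$, the radicand lies in the open upper half-plane, so one of its square roots lies in the open first quadrant. That root gives the rightmost eigenvalue, and hence $z_1\to a$ as $t\to0$. By Lemmas 2.1 and 2.2, $B_2\to A+e_2e_2^*$.

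The pair $(e_2,e_2)$ is also a boundary fixed point. It has $r=4/\sqrt{29}$, and its eigenvalue $a+1$ is the only rightmost one. By Theorem 4.1, $z_j\to a+1\ne\lambda$ for every sufficiently small $t\ne0$.

*Example 6.2 (the factor $r/2$ is sharp).* For $bd\ne0$, the matrix $\begin{pmatrix}0&b\\d&0\end{pmatrix}$ has eigenvalues $\pm bw$, where $w^2=d/b$. The right and left eigenvectors for $bw$ are multiples of $(1,w)^T$ and $(\bar w,1)^T$. When they are RP-compatible, $yx^*$ equals

$$L(w)=\frac{w/|w|}{1+|w|^2}\begin{pmatrix}\bar w&\bar w^2\\1&\bar w\end{pmatrix}.$$

For $m,q\in(0,1)$, set

$$\varepsilon=q(1+m^2),\qquad B=\begin{pmatrix}0&1\\m^2&0\end{pmatrix},\qquad A=B-\varepsilon L(m).$$

This gives a fixed point with $\lambda=m$ and $\varrho=(1+m^2)/(2m)$. Since $\|B-mI\|=1+m^2$, (3.1) shows that it is a boundary fixed point with $r=4\varrho^2q$.

Start from $B_1=A+\varepsilon L(me^{\mathbf it})$. This matrix has zero diagonal and off-diagonal entries

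$$b=1+qm^2(e^{-\mathbf it}-1),\qquad d=m^2+q(e^{\mathbf it}-1),$$

so $\delta_1=q|e^{\mathbf it}-1|$. For small $t$, the next matrix is $B_2=A+\varepsilon L(w)$ with

$$w=\sqrt{d/b}=me^{\mathbf i\kappa t}+\mathcal O(t^2),\qquad\kappa=\frac q2\,(m^2+m^{-2})=\frac r2\Big(1-\frac1{2\varrho^2}\Big).$$

Hence $\delta_2/\delta_1\to\kappa$ as $t\to0$. Now fix $r\in(0,2)$, take $q=r/(4\varrho^2)$, and let $m\to0$. Then $\kappa\to r/2$. So the lower bound $r/2$ on the contraction factor θ in Theorem 4.1 cannot be replaced by a smaller function of $r$.

## 7. Conclusions

The local convergence theorem of Guglielmi and Overton reduces to the single estimate (4.3) once the update is viewed as a normalized product of orthogonal projectors. This also halves the bound on the rate for the abscissa. The results are local, and they do not address the conjecture in [GO11, section 4] that every attractive fixed point corresponds to a locally rightmost point of the pseudospectrum.
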